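# The Price of Feature Augmentation: Lebesgue Constants on General Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares amplifies the uniform misspecification error by its Lebesgue constant. Maran and Szepesvári proposed to remove this amplification with auxiliary features, and showed that doubling the degree is enough for univariate polynomials under the uniform distribution. We study what augmentation achieves in general. Our first contribution is an explicit operator built from $\ell$-fold products of the features, for any feature map and any covariate distribution. Under a growth condition on the leverages, it replaces the usual bound $\vartheta$ on the amplification by $\mathcal O(1+\vartheta/\ell)$, and we prove that this trade-off is optimal. For $d$ polynomial features on any compact subset of $\mathbb R^s$, a suitable design gives $\mathcal O(1+\sqrt d/\ell)$. For $s\ge2$, there are domains on which every linear method with values in the augmented space suffers $\Omega(d^{1/2-1/(2s)}/\ell)$. Thus bounded de la Vallée Poussin operators of proportional degree do not exist on general compact sets. Our second contribution is that they do exist on every convex body and for every doubling distribution, with constants independent of the shape of the body, and that weighted ridge regression realizes them. This yields a closed-form estimator with $\mathcal O(1)$ amplification that needs no knowledge of the distribution and keeps the noise level of least squares.

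## 1 Introduction

Bandit and reinforcement learning algorithms maximize over their value estimates, so these estimates must be accurate everywhere. Under misspecification this is costly. With $d$ features, the uniform error can exceed the best approximation error by a factor of order $\sqrt d$ [Du et al., 2020, Lattimore et al., 2020]. Maran and Szepesvári [2025] identified this factor, for least squares, with the *Lebesgue constant* of the underlying projection. They also proposed a remedy: enlarge the feature set, and shrink the new coefficients so as to minimize the Lebesgue constant. Their estimator competes with an oracle that knows the best shrinkage.

How useful this is depends on how good the oracle is, which they bound in one case. For polynomials on an interval under the uniform distribution, doubling the degree makes the Lebesgue constant bounded. This is a version of de la Vallée Poussin's theorem on Fourier sums. The multivariate extensions that we know of use the special structure of balls, simplices, spheres and similar domains. They leave open whether augmentation is a general remedy.

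Our first contribution is a general trade-off. We take products of $\ell$ original features as the auxiliary features, which for polynomials means multiplying the degree by $\ell$. We show that this divides the standard bound on the amplification by $\ell$, and that no larger gain is possible in general. The obstruction already occurs for polynomials in the plane. On some planar domains, a bounded linear operator that preserves degree $m$ must output degree $\Omega(m^{3/2})$.

Our second contribution is that convexity removes the obstruction. On every convex body and under every doubling distribution, doubling the degree gives a bounded Lebesgue constant. The same holds for Fourier features. We obtain the operator by multiplying the least-squares kernel by a window that does not depend on the distribution, so no weights have to be optimized.

## 2 Problem Formulation

Let $\mathcal X$ be a compact metric space and $L^\infty(\mathcal X)$ the space of bounded Borel functions with the supremum norm. We observe independent pairs $(x_t,y_t)_{t\le n}$ with $x_t\sim\mu$ and $y_t=f(x_t)+\eta_t$, where $f\in L^\infty(\mathcal X)$. We write $\mu_n$ for the empirical distribution of the inputs and $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm.

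**Assumption 1** (Noise). *Given $x_t$, the variable $\eta_t$ is centered and $\sigma$-subgaussian.*

**Definition 1** (Graded features). *A graded family is a sequence $\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ of finite-dimensional spaces of continuous real functions on $\mathcal X$, where $\mathcal F_0$ consists of the constants and $gh\in\mathcal F_{j+k}$ whenever $g\in\mathcal F_j$ and $h\in\mathcal F_k$.*

Algebraic and trigonometric polynomials are graded by degree. Any feature space $\mathcal F_1$ containing the constants generates a graded family, with $\mathcal F_j$ spanned by the products of $j$ features.

The base space is $\mathcal F_m$ with $m\ge1$, and the augmented space is $\mathcal F_M$ with $M\ge m$. The misspecification error is $\mathcal E_\infty(f)=\inf_{p\in\mathcal F_m}\|f-p\|_\infty$. The Lebesgue constant $\Lambda(T)$ of a linear map $T$ is its norm on $L^\infty(\mathcal X)$. If $T$ fixes every element of $\mathcal F_m$, then

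$$\|f-Tf\|_\infty\le(1+\Lambda(T))\,\mathcal E_\infty(f),\tag{1}$$

and no factor smaller than $\Lambda(T)-1$ works for all $f$.

**Definition 2** (Optimal Lebesgue constants). *Let $\lambda(m,M)$ be the infimum of $\Lambda(T)$ over all linear maps $T:L^\infty(\mathcal X)\to\mathcal F_M$ that fix $\mathcal F_m$. Let $\Lambda^\star_\mu(m,M)$ be the same infimum over maps of the form*

$$Tf(x)=\int T(x,y)f(y)\,d\mu(y),\qquad T(\cdot,\cdot)\in\mathcal F_M\otimes\mathcal F_M.\tag{2}$$

Clearly $1\le\lambda(m,M)\le\Lambda_\mu^\star(m,M)$. We bound $\Lambda_\mu^\star$ from above and $\lambda$ from below, so our lower bounds hold for every design.

We assume that the Gram matrices of $\mu$ on the spaces in use are non-singular. The maps (2) are then the linear transformations of the augmented least-squares fit $\Pi_{M,\mu}f$. They include the *weighted ridge operators* of Maran and Szepesvári, whose kernels are

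$$\sum_i\alpha_i\,\overline\varphi_i(x)\overline\varphi_i(y),\qquad \alpha_i\in[0,1].\tag{3}$$

Here $(\overline\varphi_i)$ is an orthonormal basis of $\mathcal F_M$ that extends one of $\mathcal F_m$, and $\alpha_i=1$ on the latter.

Let $K_j$ be the kernel of the orthogonal projection onto $\mathcal F_j$ in $L^2(\mu)$, and put

$$u_j(x)=\sqrt{K_j(x,x)}=\|K_j(x,\cdot)\|_\mu=\sup_{0\ne g\in\mathcal F_j}\frac{|g(x)|}{\|g\|_\mu},\qquad \vartheta_j=\sup_xu_j(x).$$

Thus $u_j^2$ is the leverage, and least squares on $\mathcal F_j$ has Lebesgue constant at most $\vartheta_j$. Both of our constructions use the following observation.

**Lemma 1** (Windowing). *Let $Q(x,\cdot)\in\mathcal F_k$ and $W(x,y)=K_{m+k}(x,y)Q(x,y)$. Then $\int W(x,y)p(y)\,d\mu(y)=Q(x,x)p(x)$ for all $p\in\mathcal F_m$, and*

$$\|W(x,\cdot)\|_{L^1(\mu)}\le u_{m+k}(x)\|Q(x,\cdot)\|_\mu,\qquad \|W(x,\cdot)\|_\mu\le u_{m+k}(x)\|Q(x,\cdot)\|_\infty.$$

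Indeed, $Q(x,\cdot)p\in\mathcal F_{m+k}$, and the two bounds are Hölder's inequality. The remaining proofs are in the appendices. We address two questions:

- **Q1** How fast does the optimal Lebesgue constant decrease with $M/m$, for general features and domains?
- **Q2** When is $M=2m$ enough to make it bounded?

## 3 Characterizing the benefit of augmentation

In this section the base space is $\mathcal F_1$. This loses no generality, since $(\mathcal F_{jm})_j$ is again a graded family.

**Theorem 1.** *For every graded family, distribution $\mu$, real $\tau\ge1$ and integer $k\ge1$, there is an explicit operator $T$ of the form (2) that fixes $\mathcal F_1$, has degree*

$$M=1+2\sum_{j=1}^{k-1}j\left\lceil\frac{2\vartheta_j}{\tau^j}\right\rceil,$$

*and satisfies, with $\Lambda_0=\tau\sqrt{1+\vartheta_k^2/\tau^{2k}}$,*

$$\Lambda(T)\le\Lambda_0,\qquad \sup_x\|T(x,\cdot)\|_\mu\le\Lambda_0\vartheta_k.$$

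The idea is as follows. By Lemma 1, the kernel $K_j(x,y)K_{j+1}(x,y)/u_j(x)^2$ reproduces $\mathcal F_1$, and its $L^1$ norm in $y$ is at most $u_{j+1}(x)/u_j(x)$. The first $k$ of these ratios have product at most $\vartheta_k$, so one of them is at most $\vartheta_k^{1/k}$. However, the good index depends on $x$, and dividing by $u_j(x)^2$ leaves the feature space. We solve both problems with a partition of unity that is polynomial in the leverages.

**Corollary 2.** *Suppose that $\vartheta_j\le\vartheta\beta^{j-1}$ for all $j\ge1$, where $\beta\ge1$. Then, for every integer $\ell\ge1$,*

$$\Lambda_\mu^\star(1,\ell)\le\max\{3\beta,\ 68\,\vartheta/\ell\}.$$

If $\vartheta_k^{1/k}\to1$, Theorem 1 also gives Lebesgue constants arbitrarily close to one. For any discount factor below one, the composition of $T$ with a Bellman operator can then be made a contraction in the uniform norm.

The rate in Corollary 2 is optimal, which answers **Q1**.

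**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. For infinitely many $d$, there are a $d$-dimensional space $\mathcal F_1$ and a distribution $\mu$ such that the generated family satisfies $\vartheta_j\le C\sqrt d\,3^{j-1}$ and, for every $\ell\ge1$,*

$$c\left(1+\frac{\sqrt d}{\ell}\right)\le\lambda(1,\ell)\le\Lambda^\star_\mu(1,\ell)\le C\left(1+\frac{\sqrt d}{\ell}\right).$$

**A finite-sample bound.** The construction uses only the kernels $K_1,\dots,K_k$, so it can be carried out with $\mu_n$ in place of $\mu$. Calling the resulting kernel $T_n$, we estimate $f$ by

$$\widehat f_n(x)=\frac1n\sum_{t=1}^nT_n(x,x_t)\,y_t.\tag{4}$$

**Theorem 4.** *Let Assumption 1 hold. Suppose that $\sqrt2\,\vartheta_k\le\tau^k$ and $n\ge10\vartheta_k^2\log(2\dim\mathcal F_k/\delta)$. For any finite $S\subseteq\mathcal X$, with probability at least $1-2\delta$,*

$$\max_{x\in S}|\widehat f_n(x)-f(x)|\le(1+\sqrt2\,\tau)\mathcal E_\infty(f)+2\tau\vartheta_k\sigma\sqrt{\frac{2\log(2|S|/\delta)}{n}}.$$

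Under the condition of Corollary 2 we may take $\tau=2\beta$ and $k=\mathcal O(\log2\vartheta)$. The sample size then depends only on leverages of logarithmic degree, although the output may have a much larger degree.

## 4 When doubling the degree is enough

We turn to **Q2**. Our condition is that features of degree $k$ resolve distances of order $1/k$ and no smaller ones. Given a metric, we call $\mu$ *$L$-doubling* if $\mu(B(x,2r))\le L\mu(B(x,r))$ for all closed balls of $\mathcal X$.

**Assumption 2** (Resolution). *There are a metric $\varrho\le1$ inducing the topology of $\mathcal X$ and a constant $A\ge1$ such that, for all $k\ge1$:*

1. *$|g(x)-g(y)|\le Ak\varrho(x,y)\|g\|_\infty$ for every $g\in\mathcal F_k$.*
2. *If $k\varrho(x,y)\ge A$, some $g\in\mathcal F_k$ with $\|g\|_\infty\le1$ has $|g(x)-g(y)|\ge1/A$.*
3. *There is an $A$-doubling probability measure on $\mathcal X$.*

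Fourier features on the $s$-dimensional torus satisfy this with $A$ depending only on $s$. Take the normalized maximum distance, and use Bernstein's inequality, a single cosine and the uniform measure. Polynomials are treated in Section 5.

**Proposition 5** (Windows). *Under Assumption 2, for every $k\ge0$ there is a symmetric $Q_k\in\mathcal F_k\otimes\mathcal F_k$ with values in $[0,1]$ such that*

$$Q_k(x,x)=1,\qquad Q_k(x,y)\le C\exp\left(-c\sqrt{(k+1)\varrho(x,y)}\right),$$

*where $c,C>0$ depend only on $A$.*

The identity on the diagonal has to be exact. Otherwise the operator would not fix $\mathcal F_m$, and (1) would fail.

**Theorem 6.** *Let Assumption 2 hold and let $\mu$ be $L$-doubling. For all $M\ge m$,*

$$\Lambda^\star_\mu(m,M)\le C\left(\frac{M}{M-m+1}\right)^{\frac12\log_2L}.$$

*Moreover, for $M=2m$, some weighted ridge operator (3) has Lebesgue constant at most $C$. The constant $C$ depends only on $A$ and $L$.*

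Hence any fixed proportional increase in the degree suffices. In the ridge statement, the basis of the auxiliary features depends on $\mu$. We do not claim that the Gram–Schmidt basis in a prescribed order works.

To estimate $f$, let $k=\lfloor m/2\rfloor$ and let $K^{(n)}_{m+k}$ be the least-squares kernel of $\mu_n$. We use (4) with

$$T_n(x,y)=K^{(n)}_{m+k}(x,y)\,Q_k(x,y).\tag{5}$$

The estimate lies in $\mathcal F_{2m}$. Computing it does not require $\mu$, $L$, $\sigma$ or $\mathcal E_\infty(f)$.

**Theorem 7.** *Let Assumptions 1 and 2 hold and let $\mu$ be $L$-doubling. There is $C=C(A,L)$ such that, if $n\ge C\vartheta_m^2\log(2m/\delta)$, then with probability at least $1-2\delta$,*

$$\|\widehat f_n-f\|_\infty\le C\,\mathcal E_\infty(f)+C\sigma\vartheta_m\sqrt{\frac{\log(2m/\delta)}{n}}.$$

The second term has the order of the usual noise term for least squares on the *base* space.

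### 4.1 Arbitrary distributions

Without doubling, the augmented fit may lose information that no post-processing can restore. We measure this loss by

$$\kappa_\mu(m,M)=\sup\left\{\|\Pi_{M,\mu}f\|_\infty:\ \|f\|_\infty\le1,\ \Pi_{M,\mu}f\in\mathcal F_m\right\}.$$

Under Assumption 2, it is the only obstacle.

**Theorem 8.** *Every rule that computes its output from $\Pi_{M,\mu}f$, linearly or not, has worst-case amplification at least $\kappa_\mu(m,M)-1$. Under Assumption 2, for every $\mu$ and every $M\ge2m$,*

$$\kappa_\mu(m,M)\le\Lambda^\star_\mu(m,M)\le C(A)\,\kappa_\mu(m,M).$$

## 5 Case study: polynomials in several variables

Let $\mathcal X\subset\mathbb R^s$ be compact, and let $\mathcal F_k$ be the space $\mathcal P_k$ of polynomials of total degree at most $k$, restricted to $\mathcal X$. There are $d=\binom{m+s}{s}$ base monomials. Constants $c_s,C_s>0$ depend only on $s$.

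**Theorem 9** (Convex domains). *Every convex body in $\mathbb R^s$, equipped with its normalized Dubiner metric, satisfies Assumption 2 with $A$ depending only on $s$. In particular, suppose that $\mu$ has a density whose supremum is at most $\Gamma$ times its infimum on the body. Then, for every $m$, some weighted ridge operator of degree $2m$ fixes $\mathcal P_m$ and has Lebesgue constant at most $C(s,\Gamma)$.*

The geometric input, which is the first sentence, is due to Dai and Prymak [2024]. For comparison, on the Euclidean ball with $s\ge2$, every projection onto $\mathcal P_m$ has norm at least $c_sm^{(s-1)/2}$ [Sündermann, 1984]. No choice of design makes least squares stable there.

On a general domain, Corollary 2 applies after choosing the design.

**Theorem 10** (Every domain). *For every compact $\mathcal X\subset\mathbb R^s$ and every $m$, there is a design $\mu$ such that, for all integers $\ell\ge1$,*

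$$\Lambda^\star_\mu(m,\ell m)\le\max\{6,\ C_s\sqrt d/\ell\}.$$

The slow decrease in $\ell$ cannot be avoided, even for polynomials.

**Theorem 11** (Failure without convexity). *Let $s\ge2$.*

*(a) For every $m\ge9$ there is a connected domain, the union of a ball and fewer than $m$ thin bounded slabs, on which*

$$\lambda(m,M)\ge c_s\,\frac{m^{(s+1)/2}}{M}\qquad\text{for all }M\ge m.\tag{6}$$

*(b) The compact sets on which (6) holds for infinitely many $m$ form a residual set in the Hausdorff metric. In particular, such sets exist.*

For $M=\ell m$, the bound (6) has order $d^{1/2-1/(2s)}/\ell$. Doubling the degree therefore leaves an amplification that is polynomial in $d$, with an exponent tending to $1/2$ as $s$ grows. In the proof, the slabs force every bounded polynomial to be close to the form $c+hg+h^2g'$, where $h$ is fixed and $g$ has low degree. One differentiation recovers $g$, and this turns any augmented operator into a projection on the ball.

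| Domain | Distribution | Degree $M$ for $\mathcal O(1)$ amplification | Source |
|---|---|---|---|
| Interval | uniform | $2m$ suffices | Maran and Szepesvári [2025] |
| Any convex body | any doubling | $(1+\varepsilon)m$ suffices | Theorems 6 and 9 |
| Any compact set | chosen design | $\mathcal O(m^{s/2+1})$ suffices | Theorem 10 |
| Worst compact set, $s\ge2$ | any | $\Omega(m^{(s+1)/2})$ is necessary | Theorem 11 |

Table 1: The price of augmentation for polynomials of degree $m$ in $s$ variables.

## 6 Related works

In *approximation theory*, bounded operators that fix $\mathcal F_m$ and map into $\mathcal F_{2m}$ go back to de la Vallée Poussin [1919]. They are known for Jacobi weights [Themistoclakis and Van Barel, 2017], the ball [Petrushev and Xu, 2008], the sphere [Sloan, 2011] and other domains with explicit orthogonal structure [Ivanov et al., 2010]. To our knowledge, neither their existence on all convex bodies nor their failure on general compact sets was known.

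Several of our tools have precedents. Filbir and Themistoclakis [2004] use products of two least-squares kernels in the presence of a convolution structure. Mhaskar and Prestin [2009] multiply a reproducing kernel by a polynomial window on the interval. Bos and Vianello [2019] use ratios of leverages to bound norming constants. Lemma 3 belongs to the theory of fast decreasing polynomials [Ivanov and Totik, 1990], and the leverage estimate (9) is modeled on Mastroianni and Totik [2000]. The slab construction is related to rings of bounded polynomials on unbounded sets [Plaumann and Scheiderer, 2012].

In *sampling discretization*, Dai and Prymak [2024] found norming sets of size $\mathcal O(m^s)$ on convex bodies. Bloom et al. [2012] found ones of size $\mathcal O((m\log m)^s)$ on general compact sets by taking powers, a device that also lies behind the quantity $\vartheta_k^{1/k}$ above. Krieg et al. [2024] construct sampling projections of norm $\mathcal O(\sqrt d)$. A norming set allows stable recovery by a nonlinear minimax fit. Theorem 11 shows that small norming sets do not imply stable linear recovery in comparable degree.

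In *bandits and reinforcement learning*, Amortila et al. [2024] reduce amplification under covariate shift by changing the loss. Maran and Szepesvári [2026] study amplification in kernelized bandits.

## 7 Conclusion

Augmenting with $\ell$-fold products divides the standard amplification bound by $\ell$, and in general by no more. Doubling the degree removes the amplification on convex domains under doubling distributions, but fails on some unions of convex sets.

The trade-off is sharp for general features. For polynomials, Theorems 10 and 11 differ by a factor $\sqrt m$. We have not closed this gap, nor decided whether degree $\mathcal O(m)$ suffices on every compact subset of the line. Our lower bounds concern linear methods with values in $\mathcal F_M$. They do not apply to nonlinear fits, or to auxiliary features outside the graded family, such as rational functions tailored to $\mu$.

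## References

- P. Amortila, T. Cao, A. Krishnamurthy. Mitigating covariate shift in misspecified regression with applications to reinforcement learning. *COLT*, 2024.
- T. Bloom, L. Bos, J.-P. Calvi, N. Levenberg. Polynomial interpolation and approximation in $\mathbb C^d$. *Ann. Polon. Math.*, 2012.
- L. Bos, M. Vianello. Tchakaloff polynomial meshes. *Ann. Polon. Math.*, 2019.
- F. Dai, A. Prymak. Optimal polynomial meshes exist on any multivariate convex domain. *Found. Comput. Math.*, 2024. arXiv:2205.14111.
- C. de la Vallée Poussin. *Leçons sur l'approximation des fonctions d'une variable réelle*. 1919.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? *ICLR*, 2020.
- F. Filbir, W. Themistoclakis. On the construction of de la Vallée Poussin means for orthogonal polynomials using convolution structures. *J. Comput. Anal. Appl.*, 2004.
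- K. Ivanov, P. Petrushev, Y. Xu. Sub-exponentially localized kernels and frames induced by orthogonal expansions. *Math. Z.*, 2010.
- K. Ivanov, V. Totik. Fast decreasing polynomials. *Constr. Approx.*, 1990.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- D. Krieg, K. Pozharska, M. Ullrich, T. Ullrich. Sampling projections in the uniform norm. arXiv:2401.02220, 2024.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- D. Maran, C. Szepesvári. Beyond least squares: Uniform approximation and the hidden cost of misspecification. *NeurIPS*, 2025.
- D. Maran, C. Szepesvári. Sharper guarantees for misspecified kernelized bandit optimization. arXiv:2605.05967, 2026.
- G. Mastroianni, V. Totik. Weighted polynomial inequalities with doubling and $A_\infty$ weights. *Constr. Approx.*, 2000.
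- H. Mhaskar, J. Prestin. Polynomial operators for spectral approximation of piecewise analytic functions. *Appl. Comput. Harmon. Anal.*, 2009.
- P. Petrushev, Y. Xu. Localized polynomial frames on the ball. *Constr. Approx.*, 2008.
- D. Plaumann, C. Scheiderer. The ring of bounded polynomials on a semi-algebraic set. *Trans. Amer. Math. Soc.*, 2012.
- I. Sloan. Polynomial approximation on spheres: generalizing de la Vallée-Poussin. *Comput. Methods Appl. Math.*, 2011.
- B. Sündermann. On projection constants of polynomial spaces on the unit ball in several variables. *Math. Z.*, 1984.
- W. Themistoclakis, M. Van Barel. Generalized de la Vallée Poussin approximations on $[-1,1]$. *Numer. Algorithms*, 2017.
- J. Tropp. An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*, 2015.

## A General-interest results

We use Bernstein's inequality in two forms. A trigonometric polynomial $q$ of degree $M$ satisfies $\|q'\|_\infty\le M\|q\|_\infty$. An algebraic one satisfies $|q'(0)|\le M\max_{[-1,1]}|q|$.

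**Lemma 2.** *For every $B>0$ there is a polynomial $r$ of degree at most $\lceil2B\rceil$ such that*

$$\max\{0,1-t\}\le r(t)\le\frac1{1+t}\qquad\text{for }0\le t\le B^2.$$

*Proof.* Let $b=1+\lceil2B\rceil$ and $a=(b^2-1)/3$, so that $a\ge B^2$. The normalized Fejér kernel

$$F(\phi)=\frac{\sin^2b\phi}{b^2\sin^2\phi}=\sum_{|i|<b}\frac{b-|i|}{b^2}\cos2i\phi$$

is a polynomial of degree $b-1$ in $t=a\sin^2\phi$. Call this polynomial $r$. It is nonnegative on $[0,a]$. Since $1-\cos2i\phi\le2i^2\sin^2\phi$ and $\sum_i(b-|i|)i^2/b^2=a/2$, we have $1-r(t)\le t$.

Where $F\ne0$, the upper bound is equivalent to

$$G(\phi):=b^2\csc^2b\phi-\csc^2\phi\ge a,\qquad0<\phi\le\pi/2.$$

The function $\psi(x)=\csc^2x-x^{-2}$ has nonnegative Taylor coefficients, so it increases on $(0,\pi)$ from $\psi(0)=1/3$. For $\phi<\pi/b$, this gives $G(\phi)=b^2\psi(b\phi)-\psi(\phi)\ge a$. For $\phi\ge\pi/b$ we have $\csc^2\phi\le b^2/4$, so $G(\phi)\ge3b^2/4\ge a$. ∎

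In the next lemma, $\Omega$ is $\mathcal X$ or $\mathcal X\times\mathcal X$. Degree at most $k$ means membership in $\mathcal F_k$ or $\mathcal F_k\otimes\mathcal F_k$, respectively.

**Lemma 3.** *Let $\Delta:\Omega\to[0,1]$, and let $C_1,R\ge1$ and $c_1\in(0,1)$. Suppose that for every $k\ge1$ there is $h_k:\Omega\to[0,1]$ of degree at most $C_1k$ with $h_k\le1-c_1$ wherever $R\le k\Delta\le2R$. Then, for every $k\ge0$, some product $H$ of these functions has degree at most $k$ and satisfies*

$$H\le C\exp\left(-c\sqrt{(k+1)\Delta}\right),$$

*where $c,C>0$ depend only on $C_1,R,c_1$.*

*Proof.* If $k<7C_1$, take the empty product. Otherwise let $J$ be the largest integer with $7C_12^J\le k$, and put

$$H=\prod_{i=0}^J(h_{2^i})^{\lceil2^{(J-i)/2}\rceil}.$$

Its degree is at most $2C_1\sum_{i\le J}2^{(J+i)/2}\le7C_12^J\le k$. Also $k+1\le15C_12^J$.

Where $2^J\Delta<R$, the bound $H\le1$ suffices. Elsewhere, let $i\ge0$ be the least integer with $2^i\Delta\ge R$. Then $i\le J$ and $2^i\Delta\le2R$, so

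$$H\le\exp\left(-c_12^{(J-i)/2}\right)\le\exp\left(-c_1\sqrt{2^J\Delta/(2R)}\right).\qquad∎$$

Finally, the matrix Chernoff inequality [Tropp, 2015, Theorem 5.1.1], applied to an orthonormal basis, gives the following. If $n\ge10\vartheta_k^2\log(2\dim\mathcal F_k/\delta)$, then with probability at least $1-\delta$,

$$\tfrac12\|g\|_\mu^2\le\|g\|_{\mu_n}^2\le\tfrac32\|g\|_\mu^2\qquad\text{for all }g\in\mathcal F_k.\tag{7}$$

On this event, the empirical version of $u_j$ is at most $\sqrt2\,u_j$ for every $j\le k$.

## B Proofs from Section 3

### B.1 Proof of Theorem 1

Put $v_j=u_j/\tau^j$. Since the spaces contain the constants, $v_j>0$ and $v_0=1$. Let $r_0=0$. For $1\le j<k$, let $r_j(x)$ be the polynomial of Lemma 2 for $B=\vartheta_j/\tau^j$, evaluated at $v_j(x)^2$. For $0\le j<k$,

$$0\le r_j\le1,\qquad r_jv_j^2\le1-r_j\le v_j^2.\tag{8}$$

Define

$$\omega_j=(1-r_j)\prod_{i=j+1}^{k-1}r_i,\qquad T(x,y)=\sum_{j=0}^{k-1}\frac{\omega_j(x)}{u_j(x)^2}\,K_j(x,y)K_{j+1}(x,y).$$

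The $\omega_j$ are nonnegative, and their sum telescopes to one. Lemma 1 with $Q=K_j$ therefore shows that $T$ fixes $\mathcal F_1$.

**Degree.** We have $u_i^2\in\mathcal F_{2i}$, so $r_i$ has degree at most $2i\lceil2\vartheta_i/\tau^i\rceil$. For $j\ge1$, the function $1-r_j$ is a polynomial in $u_j^2$ without constant term, and $u_0=1$. Hence $\omega_j/u_j^2\in\mathcal F_{M-1-2j}$ for all $j$, and $T$ has degree at most $M$ in $x$. Its degree in $y$ is at most $2k-1\le1+k(k-1)\le M$.

**Lebesgue constant.** For $j\le k-2$, (8) gives

$$\omega_j\frac{v_{j+1}^2}{v_j^2}\le r_{j+1}v_{j+1}^2\prod_{i=j+2}^{k-1}r_i\le\omega_{j+1}.$$

For $j=k-1$, the left side is at most $v_k^2$. By Lemma 1 and Jensen's inequality,

$$\|T(x,\cdot)\|_{L^1(\mu)}\le\sum_j\omega_j\frac{u_{j+1}}{u_j}\le\tau\left(\sum_j\omega_j\frac{v_{j+1}^2}{v_j^2}\right)^{1/2}\le\tau\sqrt{1+v_k^2}\le\Lambda_0.$$

Since $|K_j(x,y)|\le u_j(x)\vartheta_k$, the second bound of Lemma 1 gives $\|T(x,\cdot)\|_\mu\le\vartheta_k\sum_j\omega_ju_{j+1}/u_j\le\Lambda_0\vartheta_k$. ∎

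### B.2 Proof of Corollary 2

For $\ell=1$, use least squares. For $\ell\ge2$, take $\tau=\max\{2\beta,48\vartheta/\ell\}$. Let $k\ge1$ be the first index with $\vartheta_k\le\tau^k$, which exists because $\tau>\beta$. For $1\le j<k$ we have $\lceil2\vartheta_j/\tau^j\rceil\le3\vartheta_j/\tau^j$. Thus

$$M\le1+\frac{6\vartheta}\tau\sum_{j\ge1}j2^{1-j}=1+\frac{24\vartheta}\tau\le1+\frac\ell2\le\ell.$$

Theorem 1 gives $\Lambda(T)\le\sqrt2\,\tau$. ∎

### B.3 Proof of Theorem 3

Fix $N\ge1$, and equip the circle $\mathbb T$ with its uniform probability measure. By Khinchin's inequality, for random signs,

$$\mathbb E\Big\|\sum_{i=1}^N\pm\cos i\theta\Big\|_{L^1}\ge c\int\Big(\sum_{i=1}^N\cos^2i\theta\Big)^{1/2}\ge\frac c{\sqrt N}\int\sum_{i=1}^N\cos^2i\theta=\frac c2\sqrt N.$$

Fix signs attaining this bound. One of the two sign classes $E\subseteq\{1,\dots,N\}$ has a kernel $D_E=2\sum_{i\in E}\cos i\theta$ with $\|D_E\|_{L^1}\ge c\sqrt N/2$. As $\|D_E\|_{L^1}\le\sqrt{2|E|}$, the size of $E$ is comparable to $N$.

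Let $\mathcal G$ be the span of $\cos i\theta$ and $\sin i\theta$ for $i\in E$. Averaging any projection $C(\mathbb T)\to\mathcal G$ over translations gives convolution with $D_E$. So every such projection has norm at least $\|D_E\|_{L^1}$.

Take $\mathcal X=[-1,1]\times\mathbb T$ with the uniform distribution, and let

$$\mathcal F_1=\{a+t\,g(\theta):\ a\in\mathbb R,\ g\in\mathcal G\},\qquad d=2|E|+1.$$

Elements of $\mathcal F_j$ have degree at most $j$ in $t$ and at most $jN$ in $\theta$. Expanding in Legendre polynomials and Fourier modes gives

$$\vartheta_j^2\le(j+1)^2(2jN+1)\le12N\,9^{j-1}.$$

Corollary 2 now gives the upper bound.

For the lower bound, let $T:L^\infty(\mathcal X)\to\mathcal F_\ell$ fix $\mathcal F_1$. The coefficient of $t$ in any element of $\mathcal F_\ell$ belongs to $\mathcal G$. Hence

$$Pg=\partial_tT[t\,g(\theta)]\big|_{t=0}$$

is a projection from $C(\mathbb T)$ onto $\mathcal G$. Bernstein's inequality gives $\|P\|\le\ell\Lambda(T)$. Therefore $\Lambda(T)\ge\max\{1,\|D_E\|_{L^1}/\ell\}$. ∎

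### B.4 Proof of Theorem 4

On the event (7), Theorem 1 for $\mu_n$ gives $\Lambda(T_n)\le\sqrt2\,\tau$ and $\|T_n(x,\cdot)\|_{\mu_n}\le2\tau\vartheta_k$. Write $\widehat f_n=T_nf+\xi$, where $\xi(x)=n^{-1}\sum_tT_n(x,x_t)\eta_t$. Inequality (1) bounds $T_nf-f$. Given the inputs, $\xi(x)$ is subgaussian with parameter $\sigma\|T_n(x,\cdot)\|_{\mu_n}/\sqrt n$. A union bound over $S$ completes the proof. ∎

## C Proofs from Section 4

An $L$-doubling measure satisfies $\mu(B(x,tr))\le Lt^{\log_2L}\mu(B(x,r))$ for $t\ge1$. By the usual volume argument, Assumption 2(3) then implies a packing bound: an $r$-separated set has at most $C(A)t^{\log_2A}$ points in any ball of radius $tr$.

### C.1 Proof of Proposition 5

All constants in this proof depend only on $A$.

**Step 1: a peak at each point.** Fix $z\in\mathcal X$ and $k\ge1$. For $y$ in the annulus $A\le k\varrho(z,y)\le2A$, let $g_y$ separate $z$ from $y$ as in Assumption 2(2). The function

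$$1-\tfrac14\big(g_y-g_y(z)\big)^2\in\mathcal F_{2k}$$

takes values in $[0,1]$ and equals one at $z$. By Assumption 2(1), it is at most $1-1/(16A^2)$ on $B(y,1/(2A^2k))$.

By the packing bound, a bounded number of these balls cover the annulus. Let $h_k$ be the product of the corresponding functions. Lemma 3, with $\Delta=\varrho(z,\cdot)$, gives for each $k$ a function $q_{z,k}\in\mathcal F_k$ with

$$0\le q_{z,k}\le1,\qquad q_{z,k}(z)=1,\qquad q_{z,k}(y)\le Ce^{-c\sqrt{k\varrho(z,y)}}.$$

**Step 2: the window.** For $k\ge1$, let $Z$ be a maximal $1/(2Ak)$-separated set. Summing over dyadic annuli and using the packing bound gives $\sum_{z\in Z}q_{z,k}(x)^2\le C_2$ for all $x$. Put

$$\widetilde h_k(x,y)=1-\frac1{2C_2}\sum_{z\in Z}\big(q_{z,k}(x)-q_{z,k}(y)\big)^2.$$

This function is symmetric, belongs to $\mathcal F_{2k}\otimes\mathcal F_{2k}$, takes values in $[0,1]$ and equals one on the diagonal.

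Let $z\in Z$ be nearest to $x$. Assumption 2(1) gives $q_{z,k}(x)\ge1/2$. There is a constant $R\ge1$ such that $q_{z,k}(y)\le1/4$ whenever $k\varrho(x,y)\ge R$. For such pairs, $\widetilde h_k(x,y)\le1-1/(32C_2)$. Applying Lemma 3 on $\mathcal X\times\mathcal X$ with $\Delta=\varrho$ produces $Q_k$. ∎

### C.2 Proof of Theorem 6

Constants now depend on $A$ and $L$. Put $V_j(x)=\mu(B(x,1/(j+1)))$. We claim that, for all $j\ge0$,

$$\|Q_j(x,\cdot)\|_\mu^2\le CV_j(x),\qquad\frac c{V_j(x)}\le u_j(x)^2\le\frac C{V_j(x)}.\tag{9}$$

The case $j=0$ is trivial, so let $j\ge1$. The first bound follows from Proposition 5 by summing over dyadic annuli. The lower bound on $u_j$ follows by taking $g=Q_j(x,\cdot)$ in the variational formula for $u_j(x)$.

For the upper bound, fix $g\in\mathcal F_j$. Let $y$ maximize the modulus of $G=g\,Q_j(x,\cdot)\in\mathcal F_{2j}$, and put $t=j\varrho(x,y)$ and $B'=B(y,1/(4Aj))$. On $B'$, Assumption 2(1) and Proposition 5 give

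$$|G|\ge\|G\|_\infty/2\ge|g(x)|/2,\qquad Q_j(x,\cdot)\le Ce^{-c\sqrt t}.$$

Since $B(x,1/j)\subseteq B(y,(1+t)/j)$, doubling gives $\mu(B')\ge c(1+t)^{-\log_2L}V_j(x)$. Therefore

$$\|g\|_\mu^2\ge\int_{B'}g^2\,d\mu\ge c'g(x)^2e^{2c\sqrt t}(1+t)^{-\log_2L}V_j(x)\ge c''g(x)^2V_j(x),$$

which proves (9).

**The operator.** Let $k=\lfloor(M-m)/2\rfloor$ and $T(x,y)=K_{m+k}(x,y)Q_k(x,y)$. This kernel is symmetric and lies in $\mathcal F_M\otimes\mathcal F_M$. By Lemma 1, $T$ fixes $\mathcal F_m$ and

$$\|T(x,\cdot)\|_{L^1(\mu)}\le u_{m+k}(x)\|Q_k(x,\cdot)\|_\mu\le C\sqrt{\frac{V_k(x)}{V_{m+k}(x)}}\le C\left(\frac{m+k+1}{k+1}\right)^{\frac12\log_2L}.\tag{10}$$

Since $m+k+1\le2M$ and $2(k+1)\ge M-m+1$, the first claim follows.

**Ridge form.** Let $M=2m$, and let $\Lambda_1=\Lambda_1(A,L)$ be the bound just obtained. The operator $T$ is self-adjoint on $L^2(\mu)$. Its nonzero eigenvalues have eigenfunctions in $\mathcal F_M$, so they lie in $[-\Lambda_1,\Lambda_1]$.

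Choose an even $b\ge2$, depending only on $\Lambda_1$, with $\theta=\sin(\pi/2b)\le1/\Lambda_1$. Let $\mathrm{Ch}_b$ be the Chebyshev polynomial of degree $b$, and put $\psi(t)=1-\mathrm{Ch}_b(\theta t)^2$. Then $\psi(0)=0$, $\psi(1)=1$, and $0\le\psi\le1$ on $[-\Lambda_1,\Lambda_1]$.

Thus $\psi(T)$ is self-adjoint, maps into $\mathcal F_M$, fixes $\mathcal F_m$ and has eigenvalues in $[0,1]$. Diagonalizing it gives the form (3). Its Lebesgue constant is at most $\sum_i|\psi_i|\Lambda_1^i$, where the $\psi_i$ are the coefficients of $\psi$. ∎

### C.3 Proof of Theorem 7

Let $Z$ be a maximal $1/(4Am)$-separated set. Assumption 2(1) gives $\|g\|_\infty\le2\max_Z|g|$ on $\mathcal F_{2m}$. Hence $\dim\mathcal F_{2m}\le|Z|\le Cm^{\log_2A}$. By (9), $\vartheta_{2m}\le C\vartheta_m$. The assumed sample size therefore ensures (7) on $\mathcal F_{2m}$ with probability at least $1-\delta$.

On this event, replacing $\mu$ by $\mu_n$ increases the product $u_{m+k}(x)\|Q_k(x,\cdot)\|_\mu$ in (10) by at most a factor $\sqrt3$. So the operator (5) fixes $\mathcal F_m$ and satisfies $\Lambda(T_n)\le C$. Lemma 1 also gives $\|T_n(x,\cdot)\|_{\mu_n}\le C\vartheta_m$.

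The noise term $\xi$ of Section B.4 lies in $\mathcal F_{2m}$, so $\|\xi\|_\infty\le2\max_Z|\xi|$. We conclude by (1) and a union bound over $Z$. ∎

### C.4 Proof of Theorem 8

Write $\Pi=\Pi_{M,\mu}$ and $\kappa=\kappa_\mu(m,M)$. Suppose that $\|f\|_\infty\le1$ and $\Pi f=p\in\mathcal F_m$. A rule with finite amplification must return $p$ when the target is $p$. It therefore also returns $p$ when the target is $f$. Its error is then at least $\|p\|_\infty-1$, while $\mathcal E_\infty(f)\le1$. Likewise, every operator (2) that fixes $\mathcal F_m$ satisfies $Tf=p$. This proves both lower bounds.

For the upper bound, let $\nu$ be the measure in Assumption 2(3). By Carathéodory's theorem, some finitely supported probability measure has the same Gram matrix as $\nu$ on $\mathcal F_{2m}$. For output degree $2m$, the product $u_{m+k}(x)\|Q_k(x,\cdot)\|_\nu$ in (10) depends only on this matrix. We thus obtain finitely many points $z_i$ and functions $e_i\in\mathcal F_{2m}$ with

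$$\sum_ip(z_i)e_i=p\quad\text{for }p\in\mathcal F_m,\qquad\sum_i|e_i|\le C(A).$$

Give $\mathcal F_M$ the quotient norm $\|q\|_*=\inf\{\|f\|_\infty:\Pi f=q\}$. On $\mathcal F_m$, evaluation at $z_i$ has norm at most $\kappa$ with respect to $\|\cdot\|_*$. By the Hahn–Banach theorem, it extends to a functional $L_i$ on $\mathcal F_M$ with the same bound. The operator $Tf=\sum_iL_i(\Pi f)e_i$ has the form (2), fixes $\mathcal F_m$ and satisfies $\Lambda(T)\le C(A)\kappa$. ∎

## D Proofs from Section 5

### D.1 Proof of Theorem 9

By John's theorem and affine invariance, we may assume that $\mathcal X$ lies between the Euclidean balls of radii $1$ and $s$ about the origin. The Dubiner metric is

$$\rho(x,y)=\max_{|\xi|=1}\left|\sqrt{x\cdot\xi-a_\xi}-\sqrt{y\cdot\xi-a_\xi}\right|,\qquad a_\xi=\min_{z\in\mathcal X}z\cdot\xi.$$

Theorems 2.1–2.3 of Dai and Prymak [2024] state the following.

- Every $g\in\mathcal P_k$ satisfies $|g(x)-g(y)|\le C_sk\rho(x,y)\|g\|_\infty$ on $\mathcal X$.
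- For every $x\in\mathcal X$ there is $P\in\mathcal P_k$ with $P(x)=1$ and $0\le P(y)\le C_se^{-c_s\sqrt{k\rho(x,y)}}$ on $\mathcal X$.
- Lebesgue measure on $\mathcal X$ is $4^s$-doubling for $\rho$.

These give the three parts of Assumption 2 for $\varrho=\rho/\sqrt{2s}$, taking $g=P/C_s$ in the second. A density as in the statement defines a $4^s\Gamma$-doubling measure, so Theorem 6 applies. ∎

### D.2 Proof of Theorem 10

By Kiefer and Wolfowitz [1960], for each $j\ge1$ there is a probability measure $\nu_j$ with $\|g\|_\infty^2\le(\dim\mathcal F_{jm})\|g\|_{\nu_j}^2$ for all $g\in\mathcal F_{jm}$. Take $\mu=\sum_{j\ge1}2^{-j}\nu_j$. Since $\dim\mathcal F_{jm}\le j^sd$,

$$\vartheta_{jm}^2\le2^jj^sd\le C_s\,d\,4^{j-1}.$$

Apply Corollary 2 to the family $(\mathcal F_{jm})_j$ with $\beta=2$. ∎

### D.3 Proof of Theorem 11(a)

Let $k=\lfloor m/9\rfloor$ and $b=8k$, and let $\mathbb B$ be the closed unit ball of $\mathbb R^s$. Write $\|\cdot\|_{\mathbb B}$ for the supremum norm on $\mathbb B$. Let $\pi_k$ be the least norm of a projection from $C(\mathbb B)$ onto $\mathcal P_k$. By Sündermann [1984], $\pi_k\ge c_sk^{(s-1)/2}$.

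We repeatedly use the fact that a uniformly bounded sequence of linear maps into a finite-dimensional space has a pointwise cluster point, which is again linear.

**Step 1: recovering a factor by differentiation.** Let $t_1,\dots,t_b$ be the zeros of $\mathrm{Ch}_b$. For $\varepsilon>0$, put

$$h(x)=2^{b-1}\prod_{i=1}^b(x_1-t_i-\varepsilon i\,x_2),$$

and let $H_1,\dots,H_b$ be the hyperplanes on which its factors vanish. No two of them are parallel, and each meets the interior of $\mathbb B$.

The ellipses $\phi\mapsto(\cos\phi,z\sin\phi)$, for $z\in\mathbb R^{s-1}$ with $|z|\le1$, lie in $\mathbb B$ and cover it. On each of them, an algebraic polynomial becomes a trigonometric polynomial of at most the same degree. As $\varepsilon\to0$, $h$ converges on them to $\cos b\phi$ in $C^1$, uniformly in $z$. Fix $\varepsilon$ so small that:

- $\|h\|_{\mathbb B}\le2$;
- on each ellipse, every angle is within $\pi/b$ of a zero of $h$ at which $|\partial_\phi h|\ge b/2$.

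Fix $M\ge m$. Let $\mathcal A$ be the linear space of those $q\in\mathcal P_M$ that can be written as

$$q=c+hg+h^2g',\qquad c\in\mathbb R,\quad g\in\mathcal P_k,\quad g'\text{ a polynomial}.$$

At the zeros just described, $\partial_\phi q=g\,\partial_\phi h$. Bernstein's inequality therefore gives $|g|\le2M\|q\|_{\mathbb B}/b$ there. Moving an angle by $\pi/b$ changes $g$ by at most $(\pi k/b)\|g\|_{\mathbb B}\le\|g\|_{\mathbb B}/2$. Consequently,

$$\|g\|_{\mathbb B}\le\frac M{2k}\|q\|_{\mathbb B}.\tag{11}$$

In particular, $q$ determines $g$, and $\mathcal Dq=g$ defines a linear map $\mathcal A\to\mathcal P_k$.

**Step 2: the domain.** For $R\ge2$ and $\eta\in(0,1]$, let

$$\mathcal X_R=\mathbb B\cup\bigcup_{i=1}^b\left\{x:\ |x|\le R,\ \operatorname{dist}(x,H_i)\le\eta R^{1-b-k}\right\}.$$

Fix any bounded projection $P_0:C(\mathbb B)\to\mathcal P_k$. On the slabs, $|h|\le C\eta R^{-k}$ and $|P_0f|\le CR^k\|f\|_{\mathbb B}$, where $C$ is independent of $R$ and $\eta$. Choose $\eta$, independently of $R$, so that $|hP_0f|\le\|f\|_{\mathbb B}$ there.

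Define $J_Rf$ to be $hf$ on $\mathbb B$ and $hP_0f$ on $\mathcal X_R\setminus\mathbb B$. The map $J_R:C(\mathbb B)\to L^\infty(\mathcal X_R)$ has norm at most $2$. For $g\in\mathcal P_k$ we have $J_Rg=hg\in\mathcal P_m$.

Suppose that, along a sequence $R\to\infty$, there are linear maps $T_R:L^\infty(\mathcal X_R)\to\mathcal P_M$ that fix $\mathcal P_m$ and have norm at most $\Lambda$. Let $U$ be a pointwise cluster point of the maps $T_RJ_R:C(\mathbb B)\to\mathcal P_M$. Then

$$\|Uf\|_{\mathbb B}\le2\Lambda\|f\|_{\mathbb B},\qquad Ug=hg\quad\text{for }g\in\mathcal P_k.\tag{12}$$

**Step 3: the range of $U$ lies in $\mathcal A$.** Fix $f$, and put $q_R=T_RJ_Rf$ and $q=Uf$. Along a subsequence, $q_R\to q$ coefficientwise.

We use the following scaling fact. If polynomials of bounded degree on a fixed hyperplane are $\mathcal O(R^a)$ where $|x|\le R/2$, then their coefficients of degree $j$ are $\mathcal O(R^{a-j})$. Any limit of them therefore has degree at most $a$.

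The $q_R$ are uniformly bounded on the slabs, so $q$ is constant on each $H_i$. Any two of the hyperplanes intersect, so these constants agree. Hence $q=c+hg_1$ for some polynomial $g_1$.

Let $\partial_i$ be the derivative normal to $H_i$. Bernstein's inequality across the $i$-th slab gives $\partial_iq_R=\mathcal O(R^{b+k-1})$ on $H_i\cap\{|x|\le R/2\}$. So the restriction of $\partial_iq$ to $H_i$ has degree at most $b+k-1$. On $H_i$ we have $\partial_iq=g_1\,\partial_ih$. The restriction of $\partial_ih$ has degree exactly $b-1$, because no other hyperplane is parallel to $H_i$. It follows that $g_1$ has degree at most $k$ on every $H_i$.

Suppose that $\deg g_1>k$. Then the leading homogeneous part of $g_1$ vanishes on the direction space of each $H_i$. These spaces are distinct, so this part is divisible by the leading part of $h$. Subtracting a multiple of $h$ lowers the degree of $g_1$ and leaves its restrictions to the $H_i$ unchanged. Repeating this gives $g_1=g+hg'$ with $g\in\mathcal P_k$. Thus $q\in\mathcal A$.

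**Step 4: conclusion.** By (11) and (12), $\mathcal DU$ is a projection from $C(\mathbb B)$ onto $\mathcal P_k$ of norm at most $M\Lambda/k$. Writing $\lambda_{\mathcal X}$ to display the domain, we have proved

$$\liminf_{R\to\infty}\lambda_{\mathcal X_R}(m,M)\ge\frac{k\pi_k}M.$$

Choose $R$ so large that $\lambda_{\mathcal X_R}(m,M)\ge k\pi_k/(2M)$ for the finitely many $M$ with $m\le M\le k\pi_k$. For larger $M$, the same inequality follows from $\lambda\ge1$. Since $k\ge m/18$, this proves (6). ∎

### D.4 Proof of Theorem 11(b)

Let $\mathcal Y_m$ be the domain from part (a), and let $c_s$ be its constant. Call a compact set $\mathcal X$ *$m$-hard* if

$$\lambda_{\mathcal X}(2m,M)>\frac{c_sm^{(s+1)/2}}{2M}\qquad\text{for all }M\ge2m.$$

Since $\lambda\ge1$, only finitely many values of $M$ need to be checked.

**Density.** Let $F$ be a nonempty finite set, and take $x_0\notin F$ as close to $F$ as we wish. Let $m\ge\max\{9,2|F|\}$, and put

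$$w(x)=\prod_{z\in F}\frac{|x-z|^2}{|x_0-z|^2},\qquad\mathcal X^\varepsilon=F\cup(x_0+\varepsilon\mathcal Y_m).$$

For small $\varepsilon$ and $f\in L^\infty(\mathcal Y_m)$, define $\widetilde f(x_0+\varepsilon y)=w(x_0+\varepsilon y)f(y)$, with $\widetilde f=0$ on $F$. Given a linear map $T_\varepsilon:L^\infty(\mathcal X^\varepsilon)\to\mathcal P_M$ that fixes $\mathcal P_{2m}$, set

$$U_\varepsilon f(y)=(T_\varepsilon\widetilde f)(x_0+\varepsilon y).$$

Then $\Lambda(U_\varepsilon)\le(1+o(1))\Lambda(T_\varepsilon)$ as $\varepsilon\to0$. For $p\in\mathcal P_m$, we have $U_\varepsilon p=w(x_0+\varepsilon\,\cdot)\,p\to p$. Passing to a cluster point gives

$$\liminf_{\varepsilon\to0}\lambda_{\mathcal X^\varepsilon}(2m,M)\ge\lambda_{\mathcal Y_m}(m,M).$$

So $\mathcal X^\varepsilon$ is $m$-hard for small $\varepsilon$. It has nonempty interior and is close to $F$.

**Openness.** Let $\mathcal X$ be $m$-hard with nonempty interior, and let $\mathcal X^i\to\mathcal X$ in the Hausdorff metric. On $\mathcal P_M\setminus\{0\}$, the ratio of the supremum norms over $\mathcal X^i$ and $\mathcal X$ tends uniformly to one. Choose Borel maps $\zeta_i:\mathcal X^i\to\mathcal X$ with $\sup_x|\zeta_i(x)-x|\to0$.

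Suppose that linear maps $T_i:L^\infty(\mathcal X^i)\to\mathcal P_M$ fix $\mathcal P_{2m}$ and have norm at most $\Lambda$. Then any cluster point of the maps $f\mapsto T_i(f\circ\zeta_i)$ fixes $\mathcal P_{2m}$ and has norm at most $\Lambda$ on $\mathcal X$. Hence $\liminf_i\lambda_{\mathcal X^i}(2m,M)\ge\lambda_{\mathcal X}(2m,M)$, and all sets near $\mathcal X$ are $m$-hard.

Finite sets are dense in the Hausdorff metric. So, for each $m_0$, the sets that are $m$-hard for some $m\ge m_0$ contain a dense open set. The nonempty compact subsets of $\mathbb R^s$ form a complete metric space, and Baire's theorem proves the claim after decreasing $c_s$. ∎
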